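# Conjugate Gradient Methods in Non-Euclidean Norms: Convergence of the Modified Hestenes-Stiefel Method, and Failure of the Fletcher-Reeves and Dai-Yuan Methods in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract** A conjugate gradient method can be run in any norm on $\Re^n$ by replacing the negative gradient with the steepest descent direction of that norm. We study such methods without restarts, under the strong Wolfe-Powell line search, on functions with a bounded level set and a Lipschitz gradient. We prove that the Dai-Yuan method, and the Fletcher-Reeves method with $\sigma<1/2$, are globally convergent if and only if the norm is Euclidean or $n\le2$. In every other case they fail on a $C^\infty$ function, from an open set of starting points and for every admissible choice of step-sizes. If the steepest descent direction is not unique, the example prescribes it at the first iteration only. In contrast, the modified Hestenes-Stiefel method of Wei, Huang and Tao is globally convergent in every norm. On smooth convex functions it has the convergence rates of steepest descent, with constants independent of the norm and the dimension.

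**Keywords** conjugate gradient method; normed space; line search; global convergence; characterization of Euclidean norms.

**MR Subject Classification** 90C30; 65K05; 46C15

## 1. Introduction

We are concerned with minimizing a continuously differentiable function $f:\Re^n\to\Re$ with gradient $g$. Let $\|\cdot\|$ be an arbitrary norm on $\Re^n$, and put

$$\|g\|_*=\max_{\|u\|\le1}g^{\rm T}u,\qquad U(g)=\{u:\ \|u\|\le1,\ g^{\rm T}u=\|g\|_*\}.$$

The steepest descent directions for this norm are the vectors $-\|g\|_*u$ with $u\in U(g)$; see [4]. The corresponding conjugate gradient iteration is

$$x_{k+1}=x_k+t_kd_k,\tag{1.1}$$

$$d_k=\begin{cases}-\|g_k\|_*u_k,&\text{if }k=1,\\-\|g_k\|_*u_k+\beta_kd_{k-1},&\text{if }k\ge2,\end{cases}\tag{1.2}$$

where $g_k=g(x_k)$ and $u_k\in U(g_k)$. We call the norm *Euclidean* if it comes from an inner product. In that case (1.2) is the usual preconditioned recursion.

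With $y_{k-1}=g_k-g_{k-1}$, the Fletcher-Reeves (FR) parameter [8] and the Dai-Yuan (DY) parameter [5] are

$$\beta_k^{\rm FR}=\frac{\|g_k\|_*^2}{\|g_{k-1}\|_*^2},\qquad\beta_k^{\rm DY}=\frac{\|g_k\|_*^2}{d_{k-1}^{\rm T}y_{k-1}}.$$

The step-size $t_k>0$ will satisfy the strong Wolfe-Powell (SWP) conditions

$$f(x_k+t_kd_k)-f(x_k)\le\delta t_kg_k^{\rm T}d_k,\tag{1.3}$$

$$|g(x_k+t_kd_k)^{\rm T}d_k|\le\sigma|g_k^{\rm T}d_k|,\tag{1.4}$$

where $0<\delta<\sigma<1$. These conditions do not involve the norm.

For the $\ell_2$-norm, global convergence of the FR method is due to Zoutendijk [19] for exact searches and to Al-Baali [1] for SWP searches with $\sigma<1/2$. Dai and Yuan [5] proved it for their method under the weak Wolfe-Powell conditions. Powell showed that the FR method can take long sequences of tiny steps [16], and that the Polak-Ribière method can fail altogether with exact searches [17]. The latter example also applies to the Hestenes-Stiefel method [11].

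Wei, Huang and Tao [18] proposed a modified Hestenes-Stiefel (MHS) method, whose parameter has the numerator $\|g_k\|_2^2-(g_k^{\rm T}g_{k-1})^2/\|g_{k-1}\|_2^2$. This is the squared distance from $g_k$ to the line spanned by $g_{k-1}$. Their formula therefore makes sense in every norm:

$$\beta_k^{\rm HS*}=\sin^2\alpha_k\cdot\beta_k^{\rm DY},\qquad\sin\alpha_k:=\min_{\lambda\in\Re}\frac{\|g_k-\lambda g_{k-1}\|_*}{\|g_k\|_*}.\tag{1.5}$$

They proved global convergence for the $\ell_2$-norm and $\sigma<1/2$, using Property $(*)$ of Gilbert and Nocedal [9]. In that norm, however, convergence does not depend on the factor $\sin^2\alpha_k$. Any factors in $[0,1]$ may be placed before $\beta_k^{\rm DY}$ [6] or $\beta_k^{\rm FR}$ [9]. It is natural to ask what the modification guarantees that the classical formulas do not.

Non-Euclidean steepest descent includes greedy coordinate descent, sign descent and spectral-norm descent [3, 4]. Methods of conjugate gradient type have been developed for linear equations in Banach spaces [7, 10]. In vector optimization, where the steepest descent direction is also nonlinear in the gradients, Lucambio Pérez and Prudente [13] gave biobjective examples on which the FR and DY methods fail under the standard Wolfe conditions. To our knowledge, the norms in which the classical scalar convergence theorems hold have not been determined.

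In this paper we determine them, for the recursion (1.2) with SWP steps. We treat all parameters

$$\beta_k=\varphi(\sin^2\alpha_k)\beta_k^{\rm DY}\qquad\text{or}\qquad\beta_k=\varphi(\sin^2\alpha_k)\beta_k^{\rm FR},\tag{1.6}$$

where $\varphi:[0,1]\to[0,1]$ is Lipschitz continuous and positive on $(0,1]$, and where $\sigma<1/2$ in the second case. Under the usual assumptions on $f$, such a method is globally convergent **if and only if $\varphi(0)<1$, or the norm is Euclidean, or $n\le2$** (Theorem 4.2).

Thus for $n\ge3$ the theorems of Al-Baali and of Dai and Yuan characterize Euclidean norms. They are false in the $\ell_p$-norm for every $p\ne2$, however close to $2$. Within the family (1.6), damping at parallel gradients, which the MHS formula provides, is exactly what restores convergence.

Section 2 states the algorithm and two basic lemmas. Section 3 contains the convergence theorems, including rates for the MHS method on convex functions. Section 4 constructs the counterexamples, and Section 5 concludes.

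## 2. Algorithm and preliminaries

Fix $\delta$, $\sigma$, $\varphi$ and one of the two formulas in (1.6), subject to the restrictions stated there. The choice $\varphi\equiv1$ gives the DY and FR methods. The first formula with $\varphi(t)=t$ gives the MHS method.

**Algorithm 2.1**

Step 0. Choose $x_1\in\Re^n$ and put $k=1$.

Step 1. Stop if $g_k=0$. Otherwise choose $u_k\in U(g_k)$.

Step 2. Form $d_k$ from (1.2) and (1.6).

Step 3. Choose any $t_k>0$ satisfying (1.3) and (1.4), and define $x_{k+1}$ by (1.1).

Step 4. Increase $k$ by one and return to Step 1.

The algorithm is invariant under linear changes of variables, provided the norm is transformed as well. We write $|\cdot|$ for the $\ell_2$-norm and $v^{(i)}$ for the $i$th component of $v$. Our hypotheses on $f$ are the customary ones.

**Assumption A** The set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.

**Assumption B** There is $L>0$ with $\|g(x)-g(z)\|_*\le L\|x-z\|$ for all $x,z\in\Omega$.

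We call the method *globally convergent* if, whenever these assumptions hold, every run either stops or satisfies $\liminf_{k\to\infty}\|g_k\|_*=0$.

The first lemma puts both formulas in a common form. It uses the normalization of Dai and Yuan [5] and the induction of Al-Baali [1]. Put $\varphi_k=\varphi(\sin^2\alpha_k)$ and $q_k=u_k/\|g_k\|_*$, so that $g_k^{\rm T}q_k=1$.

**Lemma 2.1** *Each $d_k$ is a descent direction and has a positive multiple $p_k$ such that*

$$p_1=-q_1,\qquad p_k=r_kp_{k-1}-a_kq_k,\qquad0<a_k\le2,\tag{2.1}$$

$$\frac{\varphi_k}2\le r_k\le\frac{\varphi_k}{1-\sigma},\qquad(1-\sigma)(1-\varphi_k)\le1-r_k\le2(1-\varphi_k).\tag{2.2}$$

*The numbers $D_k=-g_k^{\rm T}p_k$ satisfy $D_1=1$ and*

$$c_1\le D_k\le2,\qquad|g_{k+1}^{\rm T}p_k|\le\sigma D_k,\tag{2.3}$$

*where $c_1>0$ depends only on $\sigma$. For the first formula in (1.6), $D_k=1$ for all $k$.*

**Proof** We argue by induction. The last inequality in (2.3) is (1.4).

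For the first formula take $p_k=d_k/(-g_k^{\rm T}d_k)$. Then $\omega=y_{k-1}^{\rm T}p_{k-1}$ lies in $[1-\sigma,1+\sigma]$. With $m=\varphi_k+(1-\varphi_k)\omega$ we have

$$d_k=\|g_k\|_*^2\Big(-q_k+\frac{\varphi_k}{\omega}p_{k-1}\Big),\qquad-g_k^{\rm T}d_k=\frac m\omega\|g_k\|_*^2>0.$$

Hence $r_k=\varphi_k/m$ and $a_k=\omega/m$, and $1-r_k=(1-\varphi_k)a_k$. Both $m$ and $a_k$ lie between $1$ and $\omega$, which gives the stated bounds.

For the second formula take $p_k=d_k/\|g_k\|_*^2$. Then $r_k=\varphi_k$, $a_k=1$ and $|D_k-1|\le\sigma D_{k-1}$. It follows that $\frac{1-2\sigma}{1-\sigma}\le D_k\le\frac1{1-\sigma}$. □

In particular, Step 3 can always be carried out under Assumption A. From now on we write $x_{k+1}=x_k+\tau_kp_k$.

**Lemma 2.2** *Under Assumptions A and B,*

$$f(x_k)-f(x_{k+1})\ge\delta\tau_kD_k,\qquad\tau_k\ge\frac{\|y_k\|_*}{L\|p_k\|}\ge\frac{(1-\sigma)D_k}{L\|p_k\|^2}.\tag{2.4}$$

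*Consequently every infinite run satisfies*

$$\sum_{k\ge1}\frac{\|y_k\|_*}{\|p_k\|}<\infty,\qquad\sum_{k\ge1}\frac1{\|p_k\|^2}<\infty.\tag{2.5}$$

**Proof** The first inequality is (1.3), and the second is Assumption B. The third follows from $y_k^{\rm T}p_k\ge(1-\sigma)D_k$. Since $f$ is bounded below, summation gives (2.5). □

The second series in (2.5) is the Zoutendijk condition [19]. It implies $\|p_k\|\to\infty$. We shall also use the bound

$$\sin\alpha_{k+1}\le\|y_k\|_*/\|g_{k+1}\|_*,\tag{2.6}$$

obtained by taking $\lambda=1$ in (1.5).

## 3. Global convergence results

If an infinite run violates $\liminf\|g_k\|_*=0$ under Assumptions A and B, there are constants such that

$$0<\gamma\le\|g_k\|_*\le\overline\gamma\quad\text{for all }k.\tag{3.1}$$

Our first theorem rests on the idea behind Property $(*)$ [9]: a small change of gradient shortens the next direction.

**Theorem 3.1** *If $\varphi(0)<1$, then Algorithm 2.1 is globally convergent for every $n$ and every norm. In particular this holds for the MHS method with any $0<\delta<\sigma<1$.*

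**Proof** Suppose that (3.1) holds. By (2.1),

$$\|p_{k+1}\|\le r_{k+1}\|p_k\|+2/\gamma.$$

By (2.2), (2.6) and the continuity of $\varphi$, there are $\eta>0$ and $\bar r<1$ such that $\|y_k\|_*\le\eta$ implies $r_{k+1}\le\bar r$. Since $\|p_k\|\to\infty$, all sufficiently large indices of this kind satisfy $\|p_{k+1}\|\le\|p_k\|$. If instead $\|y_k\|_*>\eta$, then

$$\ln\frac{\|p_{k+1}\|}{\|p_k\|}\le\frac2{\gamma\|p_k\|}\le\frac2{\gamma\eta}\frac{\|y_k\|_*}{\|p_k\|}.$$

The right side is summable by (2.5). Hence $\|p_k\|$ is bounded, a contradiction. □

On convex functions we obtain explicit rates.

**Theorem 3.2** *Let $f$ be convex, let Assumption A hold, and let the inequality in Assumption B hold on all of $\Re^n$. Let $x^*$ be a minimizer, $R=\max_{x\in\Omega}\|x-x^*\|$ and $c=\delta(1-\sigma)/64$. In every norm, the MHS iterates satisfy*

$$f(x_{k+1})-f(x^*)\le\frac{4LR^2}{ck}.$$

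*If $f$ is also $\mu$-strongly convex with respect to $\|\cdot\|$, then*

$$f(x_{k+1})-f(x^*)\le\Big(1+\frac{2c\mu}L\Big)^{-k/2}\big(f(x_1)-f(x^*)\big).$$

**Proof** We may assume $g_{k+1}\ne0$. Put

$$\Delta_j=f(x_j)-f(x^*),\qquad\gamma_j=\min_{i\le j}\|g_i\|_*,\qquad V_j=\gamma_j\|p_j\|.$$

Then $V_1=1$ and $V_{j+1}\le r_{j+1}V_j+2$. Call $j$ *good* if $V_j\le8$ or $r_{j+1}\ge1/4$. At a good index $V_j$ increases by at most $2$, and at any other index it decreases by at least $4$. Since $V_{k+1}>0$, at least $(4k-1)/6\ge k/2$ of the indices $1,\dots,k$ are good.

If $V_j\le8$, then (2.4) gives $\tau_j\ge(1-\sigma)\gamma_j^2/(64L)$. If $r_{j+1}\ge1/4$, then (2.2) and (2.6) give $\|y_j\|_*^2\ge(1-\sigma)\gamma_{j+1}^2/4$. For a convex function with $L$-Lipschitz gradient we have, in any norm [14, Theorem 2.1.5],

$$\|y_j\|_*^2\le Ly_j^{\rm T}(x_{j+1}-x_j).$$

The right side is at most $2L\tau_j$ by (2.3). Thus every good index satisfies

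$$\Delta_j-\Delta_{j+1}\ge c\gamma_{j+1}^2/L.\tag{3.2}$$

In the strongly convex case $\gamma_{j+1}^2\ge2\mu\Delta_{j+1}$, and the second assertion follows.

In general $\gamma_{j+1}\ge\Delta_{j+1}/R$ and $\Delta_j\le LR^2/2$. At a good index we claim that

$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac c{2LR^2}.$$

If $\Delta_{j+1}\ge\Delta_j/2$, this follows from (3.2). Otherwise the left side exceeds $1/\Delta_j\ge2/(LR^2)$. Summing over the good indices proves the first assertion. □

We next give the two cases in which no damping is needed. The Euclidean case is known [6, 9] and is included for completeness.

**Theorem 3.3** *If the norm is Euclidean, or if $n\le2$, then Algorithm 2.1 is globally convergent for every admissible $\varphi$.*

**Proof** Suppose that (3.1) holds. In the Euclidean case, which includes $n=1$, we may take the $\ell_2$-norm. Then $q_k=g_k/|g_k|^2$, and (2.1) and (2.3) give $|p_{k+1}|^2\le|p_k|^2+12/\gamma^2$. This contradicts (2.5).

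Now let $n=2$. Write $[v,z]=\det(v,z)$, $\hat g_k=g_k/\|g_k\|_*$ and $E_k=|[u_k,p_k]|$. The letter $C$ denotes constants independent of $k$. Since $\hat g_k^{\rm T}u_k=1$, every $v\in\Re^2$ satisfies

$$[v,p_k]=(\hat g_k^{\rm T}v)[u_k,p_k]+(\hat g_k^{\rm T}p_k)[v,u_k].\tag{3.3}$$

Here $|\hat g_k^{\rm T}p_k|\le2/\gamma$. Maximizing over $\|v\|\le1$ shows that $E_k$ is comparable to $\|p_k\|$ for large $k$, so $E_k\to\infty$. Also $[u_{k+1},p_{k+1}]=r_{k+1}[u_{k+1},p_k]$. Taking $v=u_{k+1}$ in (3.3) therefore gives

$$E_{k+1}\le E_k+C|u_{k+1}-u_k|.\tag{3.4}$$

Fix $0<\eta<(1-\sigma)\gamma/2$ so small that $\|y_k\|_*\le\eta$ implies $g_k^{\rm T}g_{k+1}>0$. Call such an index *short*. For a short index, the Cauchy-Binet formula gives

$$[g_k,g_{k+1}][u_k,p_k]=\|g_k\|_*\,g_{k+1}^{\rm T}p_k+D_k\,g_{k+1}^{\rm T}u_k\ge D_k\big((1-\sigma)\|g_k\|_*-\eta\big)>0.$$

The middle expression is also bounded above. Hence, for large short $k$, the gradient turns through an angle at most $C/E_k$, in the sense given by the sign of $[u_k,p_k]$. Moreover $\hat g_k^{\rm T}u_{k+1}\ge\gamma/(2\overline\gamma)$, so by (3.3) this sign is the same at $k+1$.

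During consecutive large short indices the gradient thus turns strictly monotonically, and $u_k$ moves monotonically around the convex curve $\|u\|=1$. If the total turning angle is $\Theta$, the sum of $|u_{k+1}-u_k|$ over these indices is at most $C(1+\Theta)$.

For large $A$, let $i$ be the last index with $E_i\le A$, and let $l$ be the first later index with $E_l\ge2A$. By (3.4), $A-C\le E_k<2A$ for $i\le k<l$. If $m$ of these indices are not short, then (3.4) and the preceding paragraph give

$$A\le C\Big(1+m+\frac{l-i}A\Big).$$

As $A\to\infty$ we have $i\to\infty$. The convergence of the two series in (2.5) then yields $m/A\to0$ and $(l-i)/A^2\to0$. This contradicts the last inequality. □

## 4. Nonconvergence results

Throughout this section, $n\ge3$, the norm is not Euclidean, and $\varphi(0)=1$.

We construct a function whose gradients near a closed curve all lie on one fixed curve $\nu$. When $p_k$ is long, the steps are tiny and (2.1) follows a linear differential equation along $\nu$. We choose $\nu$ so that a solution of this equation grows by a fixed factor on each circuit. The iterates then circle forever while $f$ decreases by only a small total amount.

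A function $v(\theta)$ is called *antiperiodic* if $v(\theta+\pi)=-v(\theta)$. The set $U(g)$ is the subdifferential of $\|\cdot\|_*$ at $g$. Let ${\rm osc}(g,\rho)$ be the Euclidean diameter of $\bigcup_{|h-g|\le\rho}U(h)$. We call a smooth antiperiodic curve $\nu$ *regular* if

$$\int_0^\pi{\rm osc}(\nu(\theta),\rho)\,{\rm d}\theta=O(\sqrt\rho)\quad\text{as }\rho\to0.\tag{4.1}$$

For such a curve, $U(\nu(\theta))$ is a single point for almost every $\theta$. The next lemma lets us avoid any smoothness assumption on the norm.

**Lemma 4.1** *If $v$ is smooth and antiperiodic, then $b_1\cos\theta+b_2\sin\theta+v(\theta)$ is regular for almost every $(b_1,b_2)\in\Re^{2n}$.*

**Proof** Put $\rho'=2\sqrt n\,\rho$ and, with the coordinate vectors $e_i$,

$$S(g)=\sum_{i=1}^n\big(\|g+\rho'e_i\|_*+\|g-\rho'e_i\|_*-2\|g\|_*\big).$$

For $u\in U(g)$, the function $h\mapsto\|g+h\|_*-\|g\|_*-u^{\rm T}h$ is convex and nonnegative. It is at most $S(g)$ at the points $\pm\rho'e_i$, and hence on the ball $|h|\le2\rho$. Its subgradients on $|h|\le\rho$ therefore have length at most $S(g)/\rho$. Thus ${\rm osc}(g,\rho)\le2S(g)/\rho$.

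Let $\chi\ge0$ be smooth with compact support. Moving the second differences onto $\chi$ shows that $\int\chi S\,{\rm d}g=O(\rho^2)$. Hence the integral of ${\rm osc}(\cdot,\rho)$ over any bounded set is $O(\rho)$.

Let $J(\rho)$ be the integral in (4.1) for the given curve. By Fubini's theorem, the integral of $J(\rho)$ over a bounded set of pairs $(b_1,b_2)$ is $O(\rho)$. Consequently $\sum_j2^{j/2}J(2^{-j})<\infty$ for almost every pair. Since $J$ is nondecreasing, (4.1) follows. □

For a regular curve $\nu$ that avoids the origin, put $N(\theta)=\|\nu(\theta)\|_*$. Define $q(\theta)$ almost everywhere by $N(\theta)q(\theta)\in U(\nu(\theta))$. Then $q$ is bounded and antiperiodic, $\nu^{\rm T}q=1$, and $\nu'^{\rm T}q=N'/N$. Consider the equation

$$p'=-(\nu'^{\rm T}p)\,q.\tag{4.2}$$

Its coefficient matrix has period $\pi$, and $\nu^{\rm T}p$ is constant along its solutions. We denote its transition matrix by $\Phi(\theta,\theta_0)$. On the hyperplanes $\nu^{\rm T}p=0$, this is the parallel transport induced by the transversal field $q$, in the sense of affine differential geometry [15].

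We use the following theorem of Kakutani [12]; see also [2]. *A real normed space of dimension at least three is an inner product space if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

**Lemma 4.2** *After a linear change of variables, there are a smooth antiperiodic function $w$ and arbitrarily small $\varepsilon>0$ for which the curve*

$$\nu(\theta)=(\cos\theta,\ \sin\theta,\ \varepsilon w(\theta),\ 0,\dots,0)^{\rm T}$$

*is regular and (4.2) has a solution $p_*$ with the following properties.*

*(i) $\nu^{\rm T}p_*=0$, $\nu'^{\rm T}p_*>0$, and $p_*(\theta+\pi)=-Mp_*(\theta)$ for some $M>1$.*

*(ii) For fixed $\varepsilon$, uniformly in $\theta\ge\theta_0$ and $v\in\Re^n$, we have $\Phi(\theta,\theta_0)v=\lambda p_*(\theta)+O(|v|)$ with $\lambda=O(M^{-\theta_0/\pi}|v|)$.*

*(iii) The antiperiodic function $v_*=p_*/(\nu'^{\rm T}p_*)$ is bounded independently of $\varepsilon$, and $\int_0^\pi(w+w'')v_*^{(3)}\,{\rm d}\theta>0$.*

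**Proof** *Choice of the curve.* The dual norm is not Euclidean. By Kakutani's theorem, some plane is not the range of a projection of norm one for $\|\cdot\|_*$. The projections of rank two and norm one form a compact set, so the pairs $(b_1,b_2)$ spanning such planes form a nonempty open set.

By Lemma 4.1 we can choose a pair in this set for which all the countably many curves

$$b_1\cos\theta+b_2\sin\theta+\varepsilon w(\theta)b_3$$

are regular. Here $\varepsilon$ is rational, $b_3$ is a coordinate vector, and $w$ is one of $\pm\cos j\theta$, $\pm\sin j\theta$ with $j=3,5,7,\dots$.

Use the subscript $0$ for the curve with $\varepsilon=0$, and define

$$Y(\theta)=\frac{N_0(\theta)}2\int_\theta^{\theta+\pi}\frac{q_0(t)}{N_0(t)}\,{\rm d}t.$$

Thus $Y/N_0$ is the unique antiperiodic primitive of $-q_0/N_0$. From $\nu_0^{\rm T}q_0=1$ and $\nu_0'^{\rm T}q_0=N_0'/N_0$ we get $b_1^{\rm T}q_0/N_0=(\sin\theta/N_0)'$ and $b_2^{\rm T}q_0/N_0=-(\cos\theta/N_0)'$. Hence

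$$b_1^{\rm T}Y=-\sin\theta,\qquad b_2^{\rm T}Y=\cos\theta.\tag{4.3}$$

Suppose that $\int_0^\pi wY\,{\rm d}\theta=0$ for every listed $w$. Then $Y$ has only first harmonics, so its values lie in a subspace $H$ of dimension at most two. The same holds for $q_0$ almost everywhere. For $h\in H^\perp$ and almost every $\theta$,

$$\|\nu_0+h\|_*\ge(\nu_0+h)^{\rm T}N_0q_0=\|\nu_0\|_*.$$

By continuity and homogeneity, $\|g+h\|_*\ge\|g\|_*$ for every $g$ in the chosen plane. So $H^\perp$ is a complement of the plane, and the projection along it has norm one. This contradicts the choice of the plane.

Since $w+w''=(1-j^2)w$, we can therefore choose $w$ and $b_3$ with

$$I:=\int_0^\pi(w+w'')\,b_3^{\rm T}Y\,{\rm d}\theta>0.$$

By (4.3), $b_3$ is not in the span of $b_1$ and $b_2$. Change variables so that the functionals $b_1,b_2,b_3$ become the first three coordinates. Regularity is preserved.

*Growth of a solution.* Let $e(\theta)=(-\sin\theta,\cos\theta,0,\dots,0)^{\rm T}$. For a solution of (4.2) with $\nu^{\rm T}p=0$, put $X=Ne^{\rm T}p$ and $Z=p^{(3)}$. These two quantities determine the first three components of $p$. We have

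$$\nu'^{\rm T}p=X/N+\varepsilon w'Z,\qquad e'^{\rm T}p=\varepsilon wZ,\qquad N'/N=e^{\rm T}q+\varepsilon w'q^{(3)}.$$

With $A_1=w'q^{(3)}$ and $A_2=N(w-w'e^{\rm T}q)$, it follows that

$$X'=\varepsilon(A_1X+A_2Z),\qquad Z'=-\frac{q^{(3)}}NX-\varepsilon A_1Z.\tag{4.4}$$

Let $\Psi$ be the transition matrix of (4.4) from $0$ to $\pi$. The system has trace zero, so $\det\Psi=1$. Put $\zeta(\theta)=-\int_0^\theta q^{(3)}/N$. The coefficients are bounded uniformly for small $\varepsilon$, and variation of constants gives

$$\begin{aligned}\Psi_{11}&=1+\varepsilon\int_0^\pi(A_1+A_2\zeta)\,{\rm d}\theta+O(\varepsilon^2),\\ \Psi_{22}&=1-\varepsilon\int_0^\pi\big(A_1+A_2(\zeta-\zeta(\pi))\big)\,{\rm d}\theta+O(\varepsilon^2).\end{aligned}$$

Let $\varepsilon\to0$ through positive rationals. Then $q\to q_0$ almost everywhere, because $U$ is upper semicontinuous and $U(\nu_0(\theta))$ is almost always a single point. Hence $\zeta-\zeta(\pi)/2\to Y^{(3)}/N_0$ uniformly. Also

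$$e^{\rm T}q_0=N_0'/N_0,\qquad q_0^{(3)}=-(Y^{(3)})'+Y^{(3)}N_0'/N_0.$$

Dominated convergence and an integration by parts now give

$$\frac{\Psi_{11}-\Psi_{22}}{2\varepsilon}\longrightarrow\int_0^\pi\big(wY^{(3)}-w'(Y^{(3)})'\big)\,{\rm d}\theta=I>0.$$

For small $\varepsilon$, the matrix ${\rm diag}(1,-1)\Psi$ thus has determinant $-1$ and positive trace. Its eigenvalues are $M$ and $-1/M$, where $M>1$ and $M\to1$ as $\varepsilon\to0$. Take the solution of (4.4) that starts at the eigenvector for $M$ with $X(0)=1$. Then $X\to1$ and $Z\to Y^{(3)}/N_0$ uniformly on $[0,\pi]$.

This defines the first three components of $p_*$. For $i\ge4$, solve (4.2) with

$$p_*^{(i)}(0)=\frac1{1+M}\int_0^\pi(\nu'^{\rm T}p_*)\,q^{(i)}\,{\rm d}\theta.$$

Since $e(\pi)=-e(0)$, we obtain $p_*(\pi)=-Mp_*(0)$. Furthermore, $\nu'^{\rm T}p_*\to1/N_0$ and $v_*^{(3)}\to Y^{(3)}$ uniformly on $[0,\pi]$. This proves (i) and (iii).

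Finally let $T=\Phi(\pi,0)$. It fixes $e_4,\dots,e_n$. On the hyperplane $\nu(0)^{\rm T}p=0$ modulo these vectors, its eigenvalues are $-M$ and $1/M$. Also $\nu(0)^{\rm T}T=-\nu(0)^{\rm T}$. So $T$ is diagonalizable, and the simple eigenvalue $-M$ is its only eigenvalue of modulus greater than one. Together with periodicity, this proves (ii). □

**Lemma 4.3** *For sufficiently small $\varepsilon$ in Lemma 4.2, there are a convex $C^\infty$ function $F$ and a bounded open set $\mathcal V$ with the following properties.*

*(i) $F$ has bounded level sets and a Lipschitz gradient.*

*(ii) There is a smooth map $\vartheta:\mathcal V\to\Re/2\pi\mathbb Z$ such that, on $\mathcal V$,*

$$F(x)=\nu(\vartheta)^{\rm T}x,\qquad\nabla F(x)=\nu(\vartheta),\qquad\nabla\vartheta(x)=\nu'(\vartheta)/\kappa(x),\tag{4.5}$$

*where $\kappa(x)=-\nu''(\vartheta(x))^{\rm T}x\ge1/2$.*

*(iii) The equation $x'=-(\nu''^{\rm T}x)v_*$ has an antiperiodic solution $x_*$ in $\mathcal V$, with $\vartheta(x_*(\theta))=\theta$ and $F(x_*(\theta))=1$.*

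**Proof** The equation in (iii) preserves the pair of relations $\nu^{\rm T}x=1$, $\nu'^{\rm T}x=0$, because $\nu^{\rm T}v_*=0$ and $\nu'^{\rm T}v_*=1$. These relations determine the first two components of $x$ from the third. Since

$$-\nu''^{\rm T}x=\nu^{\rm T}x-\varepsilon(w+w'')x^{(3)},\tag{4.6}$$

the remaining components satisfy

$$(x^{(i)})'=\big(1-\varepsilon(w+w'')x^{(3)}\big)v_*^{(i)},\qquad i\ge3.$$

Successively for $i=3,\dots,n$, the map $x^{(i)}(0)\mapsto x^{(i)}(\pi)$ is affine with positive slope. So there is a unique initial value with $x^{(i)}(\pi)=-x^{(i)}(0)$. This gives an antiperiodic solution $x_*$. By Lemma 4.2(iii), $|x_*|\le B-1$ for some $B$ independent of $\varepsilon$.

Define the convex functions

$$F_0(x)=\max_\theta\nu(\theta)^{\rm T}x,\qquad Q(x)=\frac12+\frac{|x|^2}{10B^2}.$$

Suppose that $|x|<21B^2$ and $F_0(x)>0.3$. For small $\varepsilon$, the function $\theta\mapsto\nu(\theta)^{\rm T}x$ is then $C^2$-close to a sinusoid of amplitude at least $1/4$. Modulo $2\pi$ it has just two critical points: a nondegenerate maximum $\vartheta(x)$ and a minimum with negative value. By the implicit function theorem, $\vartheta$ and $F_0$ are smooth at such $x$, and (4.5) holds with $F_0$ in place of $F$. In particular $\vartheta(x_*(\theta))=\theta$ and $F_0(x_*(\theta))=1$.

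Choose a smooth convex function $m$ with $m(t)=|t|$ for $|t|\ge0.1$, and put

$$F=\tfrac12\big(F_0+Q+m(F_0-Q)\big).$$

This is a convex, componentwise nondecreasing function of $(F_0,Q)$, so $F$ is convex. It equals $Q$ wherever $F_0<0.4$. It also equals $Q$ for $|x|>20B^2$, because $F_0(x)\le2|x|$. Hence $F$ is smooth everywhere and satisfies (i).

On $\mathcal V=\{x:|x|<B,\ F_0(x)>0.7\}$ we have $F=F_0$. By (4.6), $\kappa\ge1/2$ there for small $\varepsilon$. □

We now fix $\varepsilon$. The next lemma shows that a run which comes close to $x_*$ with a long direction never leaves $\mathcal V$.

**Lemma 4.4** *For every $C_0>0$ there is $K_0$ with the following property. Suppose that a run of Algorithm 2.1 satisfies $g_k=\nabla F(x_k)$ for all $k\ge2$, and that for some $K\ge K_0$,*

$$|x_2-x_*(0)|\le C_0/K,\qquad|p_2-Kp_*(0)|\le C_0.$$

*Then the run is infinite and $x_k\in\mathcal V$ for all $k\ge2$.*

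**Proof** Put $K(\theta)=KM^{\theta/\pi}$. The constants implied by $O(\cdot)$ and $\asymp$ are independent of $k$ and of large $K$. We use the continuous branch of $\vartheta$ along the polygon $x_2,x_3,\dots$ for which $\theta_2=O(1/K)$, where $\theta_j=\vartheta(x_j)$.

We prove by induction that the polygon up to $x_k$ lies in $\mathcal V$, that $\vartheta$ increases along it, and that

$$|p_j-Kp_*(\theta_j)|\le K^{-1/3}K(\theta_j),\qquad|x_j-x_*(\theta_j)|\le K^{-1/3}\qquad(2\le j\le k).\tag{4.7}$$

This holds for $k=2$. Assume that it holds for $k$.

*The next step.* By (4.7) and Lemma 4.2(i), there is a ball of fixed radius about $x_k$ that lies in $\mathcal V$ and on which $\nu'(\vartheta(x))^{\rm T}p_k\asymp|p_k|\asymp K(\theta_k)$. Inside this ball, (4.5) gives

$$\frac{{\rm d}^2}{{\rm d}\tau^2}F(x_k+\tau p_k)=\frac{(\nu'^{\rm T}p_k)^2}\kappa\asymp K(\theta_k)^2.\tag{4.8}$$

The first derivative starts at $-D_k$, so it exceeds $D_k$ within distance $O(1/K(\theta_k))$. Since $F$ is convex, no farther point of the ray satisfies (1.4). Thus the next segment lies in $\mathcal V$, and $\vartheta$ increases along it. As $y_j^{\rm T}p_j\asymp1$ by (2.3),

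$$h_j:=\theta_{j+1}-\theta_j\asymp1/K(\theta_j)\qquad(2\le j\le k).$$

Because $\varphi$ is Lipschitz and $\varphi(0)=1$, (2.2) and (2.6) give $1-r_{j+1}=O(h_j^2)$.

*The directions.* Let $\Pi_jv=v-(g_j^{\rm T}v)q_j$, and put $\tilde p_j=\Pi_jp_j=p_j+D_jq_j$. Since $\Pi_{j+1}q_{j+1}=0$, (2.1) gives

$$\tilde p_{j+1}=r_{j+1}\Pi_{j+1}\big(\tilde p_j+D_j(q_{j+1}-q_j)\big).$$

Since $\nu(\theta_j)^{\rm T}\tilde p_j=0$, we also have

$$\Pi_{j+1}\tilde p_j=\tilde p_j-q_{j+1}\int_{\theta_j}^{\theta_{j+1}}\nu'(\theta)^{\rm T}\tilde p_j\,{\rm d}\theta.$$

Let $o_j$ be the diameter of the union of the sets $U(\nu(\theta))$ over $\theta_j\le\theta\le\theta_{j+1}$. On this interval, $q_j$, $q_{j+1}$ and $q(\theta)$ differ by $O(h_j+o_j)$, however $u_j$ and $u_{j+1}$ were chosen. Comparing with (4.2) and using $h_j|\tilde p_j|=O(1)$, we get

$$\tilde p_{j+1}=\Phi(\theta_{j+1},\theta_j)\tilde p_j+\eta_j,\qquad|\eta_j|=O(h_j+o_j).\tag{4.9}$$

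For a suitable constant $C$,

$$o_j\le\frac1{h_j}\int_{\theta_j}^{\theta_{j+1}}{\rm osc}(\nu(\theta),Ch_j)\,{\rm d}\theta.$$

By (4.1), for each integer $l\ge-1$, the sum of $|\eta_j|$ over the indices with $l\pi\le\theta_j<(l+1)\pi$ is therefore $O(K(l\pi)^{1/2})$.

Now iterate (4.9) from $\tilde p_2=Kp_*(\theta_2)+O(1)$, and apply Lemma 4.2(ii) to each error term. Summing the resulting geometric series gives scalars $\lambda_j$ such that

$$p_j=\lambda_jp_*(\theta_j)+O\big(K(\theta_j)^{1/2}\big),\qquad\lambda_j=K+O(K^{1/2})\qquad(2\le j\le k+1).\tag{4.10}$$

For large $K$, this proves the first inequality of (4.7) at $k+1$.

*The points.* Parametrize the polygon up to $x_{k+1}$ by $\theta=\vartheta(x)$. On its $j$th segment, (4.5) and (4.10) give

$$x'=\kappa(x)\frac{p_j}{\nu'^{\rm T}p_j}=-(\nu''^{\rm T}x)v_*+O\big(K(\theta)^{-1/2}\big).$$

Put $\ell(\theta)=F(x(\theta))$. Since $\nu^{\rm T}v_*=0$, we have $\ell'=O(K(\theta)^{-1/2})$, and hence $\ell=1+O(K^{-1/2})$.

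Put $\xi=x-\ell x_*$. Then $\nu^{\rm T}\xi=0$ and $\xi(\theta_2)=O(1/K)$. By (4.6),

$$\xi'=-\varepsilon(w+w'')\,\xi^{(3)}v_*+O\big(K(\theta)^{-1/2}\big).\tag{4.11}$$

The third component of (4.11) is a scalar linear equation for $\xi^{(3)}$. Its coefficient is periodic and has negative mean by Lemma 4.2(iii), so its homogeneous solutions decay exponentially. The absolute value of its forcing term has integral $O(K^{-1/2})$. Therefore $\int|\xi^{(3)}|\,{\rm d}\theta=O(K^{-1/2})$.

Integrating (4.11) now gives $|\xi|=O(K^{-1/2})$. Thus $|x-x_*|=O(K^{-1/2})$, which proves the second inequality of (4.7) at $k+1$ for large $K$. Finally $g_{k+1}=\nu(\theta_{k+1})\ne0$, so the run continues. □

It remains to reach this situation from a steepest descent start.

**Theorem 4.1** *Let $n\ge3$, let the norm be non-Euclidean, and let $\varphi(0)=1$. There exist a $C^\infty$ function $f$ with bounded level sets and Lipschitz gradient, a nonempty open set $\mathcal O$, and a vector $\bar u$ belonging to $U(g(x))$ for all $x\in\mathcal O$, with the following property. Every run of Algorithm 2.1 with $x_1\in\mathcal O$ and $u_1=\bar u$ is infinite and satisfies*

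$$\inf_k\|g_k\|_*>0,$$

*however the SWP step-sizes and $u_2,u_3,\dots$ are chosen. The function $f$ agrees with a convex function outside a ball that contains no iterate other than $x_1$.*

If the norm is strictly convex, as the $\ell_p$-norm is for $1<p<\infty$, then $U(g)$ is a single point for $g\ne0$. The condition $u_1=\bar u$ is then automatic.

**Proof** Put $\bar x=x_*(0)$ and choose $\bar q\in U(\nu(0))/N(0)$. For large $K$ let

$$\bar p=Kp_*(0)-\bar q,\qquad\bar u=-\bar p/\|\bar p\|.$$

Then $\nabla F(\bar x)^{\rm T}\bar p=-1$. By duality there is $\bar g$ with $\bar g^{\rm T}\bar p=-1$ and $\|\bar g\|_*=1/\|\bar p\|$. Thus $\bar u\in U(\bar g)$.

Let $\chi:\Re^n\to[0,1]$ be smooth, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. For small $\rho>0$, chosen after $K$, define

$$f(x)=F(x)+\chi\Big(\frac{x-\bar x}\rho\Big)\big(F(\bar x)+\bar g^{\rm T}(x-\bar x)-F(x)\big).$$

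This function is smooth and agrees with $F$ outside the closed ball $\mathcal B=\{x:|x-\bar x|\le\rho\}$. So it has bounded level sets and a Lipschitz gradient. For $x_1$ near $\bar x$ we have $g_1=\bar g$, and the choice $u_1=\bar u$ gives $p_1=\bar p$.

On the line $\bar x+\tau\bar p$, the last factor in the definition of $f$ vanishes to second order at $\tau=0$. For fixed $K$, therefore, $\bar p^{\rm T}g(x)=-1+O(\rho)$ on the part of this line inside $\mathcal B$. For small $\rho$, continuity gives an open neighborhood $\mathcal O$ of $\bar x$, within distance $\rho/2$ of it, such that $\bar p^{\rm T}g(x)<-\sigma$ on the corresponding chord through each $x_1\in\mathcal O$. By (1.4), $x_2\notin\mathcal B$.

It follows that $|\nabla F(x_2)^{\rm T}\bar p|\le\sigma$, whereas $\nabla F(x_1)^{\rm T}\bar p\to-1$ as $\rho\to0$. The argument based on (4.8) gives $\tau_1\asymp K^{-2}$, with constants independent of large $K$ and of sufficiently small $\rho$. By (1.3), $f(x_2)\le f(x_1)-\delta\tau_1$. The oscillation of $f$ on $\mathcal B$ is $O(\rho)$, so for small $\rho$ we have $f(x_2)<\min_{\mathcal B}f$. Hence no $x_k$ with $k\ge2$ lies in $\mathcal B$, and $g_k=\nabla F(x_k)$ for these $k$.

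Next, $|g_2^{\rm T}\bar u|\le\sigma/\|\bar p\|$ and $\|g_2\|_*\ge\min N>0$. For every real $\lambda$ and large $K$,

$$\Big\|g_2-\lambda\frac{\bar g}{\|\bar g\|_*}\Big\|_*\ge\max\Big\{|\lambda|-\frac\sigma{\|\bar p\|},\ \|g_2\|_*-|\lambda|\Big\}\ge\frac13\|g_2\|_*.$$

Thus $\sin\alpha_2\ge1/3$. By (2.2), $r_2\ge\frac12\min_{[1/9,1]}\varphi>0$. Consequently

$$p_2=r_2Kp_*(0)+O(1),\qquad x_2=x_*(0)+O(1/K).$$

For large $K$, Lemma 4.4 applies with $r_2K$ in place of $K$. The run is infinite, and $\|g_k\|_*\ge\min N>0$ for all $k\ge2$. Since $g_1\ne0$, the theorem follows. □

Combining Theorems 3.1, 3.3 and 4.1 gives the classification.

**Theorem 4.2** *Let $\|\cdot\|$ be any norm on $\Re^n$, and let $\varphi:[0,1]\to[0,1]$ be Lipschitz continuous and positive on $(0,1]$. Let $0<\delta<\sigma<1$, with $\sigma<1/2$ for the second formula in (1.6). Algorithm 2.1 is globally convergent if and only if $\varphi(0)<1$, or the norm is Euclidean, or $n\le2$.*

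*In particular, for $n\ge3$ the DY method and the FR method with $\sigma<1/2$ are globally convergent exactly in Euclidean norms. The MHS method is globally convergent in every norm.*

## 5. Conclusion

For the recursion (1.2) with SWP steps, we have determined all norms in which the methods (1.6) are globally convergent. In dimension at least three, the classical guarantees for the FR and DY methods hold only in inner product norms. In every other norm, no rule for choosing among the SWP step-sizes prevents failure. The angle factor of Wei, Huang and Tao removes this obstruction, and on smooth convex functions it retains the rates of steepest descent in the chosen norm.

The counterexamples are nonconvex in a small ball around the starting point. We have not shown that the FR and DY methods can fail on a convex function when the first direction is the steepest descent direction. Our results also do not cover recursions that accumulate gradients in the dual space before mapping them to a search direction.
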